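# Global Convergence of a Dual Newton Method for Navier–Stokes Velocity Tracking by Boundary Control under an Adjoint Strain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity tracking in the whole flow domain by Dirichlet boundary control of the instationary Navier–Stokes system is studied in two and three dimensions. The small residual hypothesis of Hinze and Kunisch is replaced by an explicit condition on a stationary point with state in $L^6$: for its adjoint velocity $\lambda$, the eigenvalues of $\nabla\lambda+\nabla\lambda^T$ stay below one. The point is then the unique global solution, and the constant one cannot be increased. Newton's method for the dual functional is run on a suitable bounded convex set containing the adjoint state. It converges from every point of this set, at a rate independent of the viscosity, the horizon, the control weight and the control space. For $L^2$ and $H^1$ controls it is eventually quadratic if the adjoint state is an interior point. For these controls and bounded targets, the condition follows from small residuals per unit time, with a threshold independent of the horizon and the control weight.

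## 1 Introduction and Preliminaries

This paper is concerned with Newton's method for the problem

$$(P)\qquad \text{minimize }\ J(y,u)=\frac12\int_Q|y-z|^2\,dx\,dt+\frac\alpha2|u|_U^2$$

subject to

$$(NS)\qquad\begin{cases}y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0&\text{in }Q,\\ y=g+Bu&\text{on }\Sigma,\\ y(0)=y_0&\text{in }\Omega.\end{cases}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected domain with smooth boundary $\Gamma$. Further $T\ge1$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$ and $\nu,\alpha>0$.

Hinze and Kunisch [HK, Theorems 4.1 and 4.3] treat $d=2$ and controls that are traces of finite energy flows. They prove that a solution with small residual has a coercive reduced Hessian, is locally unique, and attracts Newton's method locally at a quadratic rate. For (P) their proof needs a norm of $y^*-z$ over the entire interval $(0,T)$ to lie below $\alpha/C$, where $C$ bounds the second derivative of the control-to-state map. The neighborhood of convergence is not quantified, and globalization is left aside.

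Write $D\lambda=\nabla\lambda+\nabla\lambda^T$. For a stationary point with state in $L^6(Q)^d$ and adjoint velocity $\lambda^*$ we use the condition

$$(S)\qquad\text{the largest eigenvalue of }D\lambda^*\text{ is less than }1\text{ on }\overline Q.$$

The results are the following.

1. Under (S) the reduced Hessian is coercive and the point is the only global solution, even among square integrable very weak flows (Theorem 4.1). The constant $1$ is optimal, and (S) admits arbitrarily large residuals (Section 5).
2. Newton's method for the dual functional converges from every point of a set $\mathcal C$, defined by a strain bound $\theta<1$ and a norm bound, provided $\mathcal C$ contains the adjoint state. The contraction factor is explicit and depends only on $\theta$ and $d$. For $L^2$ or $H^1$ controls on any open part of $\Gamma$, the convergence becomes quadratic if the adjoint state is interior to $\mathcal C$ (Theorem 4.4).
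3. For these controls and bounded targets, (S) holds if $y^*-z$ and $\alpha u^*$ are small on each unit time interval. The threshold is independent of $T$ and $\alpha$, and no stability of the flow is assumed (Theorem 4.2). For fixed $\alpha$, accuracy $\varepsilon$ then takes $O(1+\log T+\log\log(1/\varepsilon))$ steps (Corollary 4.5).

There are two costs. The functional must observe the velocity in all of $Q$, so partial or terminal observation, which the local theorem of [HK] allows, is not covered. Also, the early steps of the method are constrained convex quadratic problems.

Let us place this in the literature. Second order conditions and Newton-type methods for the instationary equations were developed further in [Ul, TW, HH, W1]. The optimality and fast convergence results there are local, as are those of the recent analysis [FZ] for ordinary differential equations. The globalized methods of [W2] and [ADPS] reach a global minimizer under strong convexity and a Polyak–Łojasiewicz inequality, respectively. Uniqueness of optimal flows is studied in [Fu], and three-dimensional boundary control with smoother controls in [FGH].

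Several ideas are borrowed.

- The concave dual functional with a matrix weight is due to Brenier [Br], for the initial value problem of the Euler equations. See [ASZ] for viscous flow.
- Global optimality is certified by a bound on the adjoint state in [ADH], for semilinear elliptic problems.
- A linear rate for Newton's method is derived from multiplicative accuracy of its model in [KSJ].
- Exponential weights give horizon-independent estimates in turnpike theory [GSS]. See [Z] for turnpikes of the Navier–Stokes system.
- Observation through finitely many functionals on successive time intervals follows the approach of [BRS].
- The splitting of a boundary-driven flow into a potential part and a smoother part is that of [Ra].

The contribution here is the observation that the dual Newton model of (P) is accurate up to a factor depending only on the strain bound, together with the sharp threshold and the $L^6$ theory that yields quadratic convergence.

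Section 2 formulates the problem. Section 3 treats the derivatives of the dual functional. Section 4 contains the main theorems, and Section 5 examines the range of (S). We first collect notation and tools.

The $L^q$ norm on $Q$ or $\Sigma$ is $|\cdot|_q$, its restriction to a time interval $I$ is $|\cdot|_{q,I}$, and $(\cdot,\cdot)$ is the integral pairing. Functions are extended by zero to $t>T$. With $I_k=(k,k+1)$, $k=0,1,\dots$, we put
$$\|v\|_q=\sup_k|v|_{q,I_k}.$$
For $I=(a,b)$, let $X_q(I)$ consist of the pairs
$$\Phi=(\varphi,\pi)\in W^{2,1}_q(I\times\Omega)^d\times L^q(I;W^{1,q}(\Omega)),\qquad \operatorname{div}\varphi=0,\quad\varphi|_\Gamma=0,\quad\int_\Omega\pi=0.$$
Let $X_q^0(I)$ be the subspace with $\varphi(b)=0$. We abbreviate
$$X_q^0=X_q^0(0,T),\qquad X=X_6^0,\qquad\|\Phi\|=\sup_k|\Phi|_{X_6(I_k)}.$$
The velocity components of $\Phi,\Psi,\Lambda,\Xi$ are always $\varphi,\psi,\lambda,\xi$. For $F\in(X^0_{6/5})^*$, let $\|F\|_*$ be the least constant such that
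$$|\langle F,\Psi\rangle|\le\|F\|_*\sum_k|\Psi|_{X_{6/5}(I_k)}.$$
Finally,
$$S\Phi=-\varphi_t-\nu\Delta\varphi+\nabla\pi,\qquad S_y\Phi=S\Phi-(D\varphi)y,\qquad\sigma\Phi=\nu\,\partial_n\varphi-\pi n.$$
Constants may depend on the geometry, on $\nu$ and on the quantities named. They depend on $T$ only where this is stated.

We use three known facts.

**(F1)** Let $1<q<\infty$. Then $S:X_q^0(I)\to L^q(I\times\Omega)^d$ is an isomorphism, with inverse bounded in terms of an upper bound for $|I|$ [So, GS]. The Helmholtz decomposition is bounded in $L^q(\Omega)^d$ [FM].

**(F2)** The map $\varphi\mapsto(\varphi,\nabla\varphi)$ is compact from $W_q^{2,1}(I\times\Omega)$ into $L^{\tilde q}$ if $1/\tilde q>1/q-1/(d+2)$. It is compact into $C(\overline{I\times\Omega})$ if $q>d+2$ [LSU, Chapter II, Lemma 3.3].

**(F3)** Let $\Omega'$ be a smooth bounded connected domain and $a\in L^\infty(I\times\Omega')^d$. Let $\varphi\in L^2(I;H_0^1)\cap H^1(I;L^2)$ be a solenoidal weak solution of $-\varphi_t-\nu\Delta\varphi+\nabla\pi=(D\varphi)a$ in $I\times\Omega'$. If $\varphi=0$ on $I\times\omega$ for a nonempty open $\omega\subset\Omega'$, then $\varphi=0$. See [FL, Fa], and the Carleman inequality for the Stokes system in [Pu].

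Fact (F3) serves only to make constants independent of $T$. We also use Ehrling's lemma: if $\mathcal K$ is a compact operator on a reflexive space $E$ which embeds continuously in $E_0$, then $|\mathcal Kx|\le\varepsilon|x|_E+C_\varepsilon|x|_{E_0}$ for every $\varepsilon>0$.

Fix $r=11/2$. Since $d+2\le5$, Hölder's inequality, (F2) and Ehrling's lemma give, on intervals of fixed length,

$$|(D\varphi)v|_{q,I}\le\big(\varepsilon|\Phi|_{X_q(I)}+C_\varepsilon|\varphi|_{q,I}\big)|v|_{6,I},\qquad q\in\{\tfrac65,2,6\},\tag{1}$$

$$|(D\varphi)v|_{2,I}\le C|\Phi|_{X_2(I)}|v|_{r,I},\qquad|(D\varphi)v\cdot w|_{1,I}\le C|\Phi|_{X_{6/5}(I)}|v|_{r,I}|w|_{r,I}.\tag{2}$$

The last inequality uses $1-\frac2r=\frac7{11}>\frac56-\frac15$. In the same way,

$$|\varphi|_\infty+|D\varphi|_\infty\le\varepsilon\|\Phi\|+C_\varepsilon\|\varphi\|_2\qquad\text{for }\Phi\in X.\tag{3}$$

**Lemma 1.1.** Let $q\in\{\frac65,2,6\}$ and $|y|_{6,I}\le M$. Then $S_y:X^0_q(I)\to L^q(I\times\Omega)^d$ is an isomorphism, with inverse bounded in terms of $M$ and an upper bound for $|I|$. If $I=(k,k+2)$, every $\Phi\in X_q(I)$ satisfies

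$$|\Phi|_{X_q(I_k)}\le C(M)\big(|S_y\Phi|_{q,I}+|\varphi|_{q,I}\big).\tag{4}$$

*Proof.* Let $\Phi\in X_q^0(a,b)$ and $t\in(a,b)$. Extend $\Phi$ and $y$ by zero beyond $b$. Applying (F1) and (1) on an interval of fixed length starting at $t$, we obtain
$$|\Phi|_{X_q(t,b)}\le C\big(|S_y\Phi|_{q,I}+|\varphi|_{q,(t,b)}\big).$$
As $|\varphi(t)|_{L^q(\Omega)}\le C|\Phi|_{X_q(t,b)}$, Gronwall's lemma removes the last term. The method of continuity along $S_{\tau y}$, $0\le\tau\le1$, gives surjectivity. For (4), multiply $\Phi$ by a cut-off in time. $\Box$

For $f\in L^q(\Omega)^d$, let $\nabla p_f$ with $\int_\Omega p_f=0$ be its gradient part, and set $N^*f=p_f\,n|_\Gamma$. The operator $N^*:L^q(\Omega)^d\to L^q(\Gamma)^d$ is compact for $1<q<\infty$. Hence so is its transpose $N:L^q(\Gamma)^d\to L^q(\Omega)^d$. Both act pointwise in time.

**Lemma 1.2.** Let $|I|=1$, $|y|_{6,I}\le M$ and $Z\psi=\nu\,\partial_n\psi-N^*(\nu\Delta\psi+(D\psi)y)$. Then

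$$\sigma\Psi=Z\psi-N^*S_y\Psi.\tag{5}$$

For every $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(M)$ with

$$|Z\psi|_{6,I}\le\varepsilon|\Psi|_{X_6(I)}+C_\varepsilon|\psi|_{2,I},\tag{6}$$

$$|h\cdot Z\psi|_{1,I}\le\big(\varepsilon|h|_{6,I}+C_\varepsilon|h|_{2,I}\big)|\Psi|_{X_{6/5}(I)}.\tag{7}$$

*Proof.* Identity (5) follows from $N^*\psi_t=0$ and $N^*\nabla\pi=\pi n$.

The operator $Z_0=\nu\partial_n-\nu N^*\Delta$ is compact from $W^{2,q}(\Omega)^d$ to $L^q(\Gamma)^d$. Apply Ehrling's lemma at each time and use the compactness of $W_q^{2,1}\subset L^q$. This shows that $Z_0$ is compact from $W_q^{2,1}(I\times\Omega)^d$ to $L^q(I\times\Gamma)^d$. For $q=6$ we obtain (6) for $Z_0$. For $q=\frac65$, the image of the unit ball lies within $L^{6/5}$ distance $\varepsilon$ of a finite subset of $L^2$, which gives (7) for $Z_0$.

For the term $N^*((D\psi)y)$, estimate (6) follows from (F2). Estimate (7) follows from (2) with $v=y$ and $w=Nh$, and interpolation of $L^r$ between $L^2$ and $L^6$. $\Box$

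## 2 The Optimal Control Problem

Let $z\in L^6(Q)^d$, $g\in L^6(\Sigma)^d$ and $y_0\in L^6(\Omega)^d$. Let $U$ be a Hilbert space and $B\in\mathcal L(U,L^2(\Sigma)^d)$. The fields $g$ and $Bu$ are assumed to have zero total flux through $\Gamma$ at almost every time. For $(y,u)\in L^2(Q)^d\times U$ and $\Psi\in X$ define

$$\langle e(y,u),\Psi\rangle=(y,S\Psi)-\tfrac12((D\psi)y,y)+(g+Bu,\sigma\Psi)-\int_\Omega y_0\cdot\psi(0)\,dx.$$

A pair is *feasible* if $e(y,u)=0$, and (P) is posed over all feasible pairs. This is the very weak form of (NS). By Green's formula it includes the usual weak solutions. We do not assume that every control has a state, or at most one.

Since $e$ is quadratic,

$$\langle e(y+w,u+h),\Psi\rangle=\langle e(y,u),\Psi\rangle+(w,S_y\Psi)+(Bh,\sigma\Psi)-\tfrac12((D\psi)w,w).\tag{8}$$

We call $(y^*,u^*,\Lambda^*)\in L^6(Q)^d\times U\times X$ a *stationary triple* if

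$$e(y^*,u^*)=0,\qquad S_{y^*}\Lambda^*=z-y^*,\qquad\alpha u^*+B^*\sigma\Lambda^*=0.\tag{9}$$

By Lemma 1.1 with $q=2$, for every $h\in U$ the linearized equation

$$(w,S_{y^*}\Psi)+(Bh,\sigma\Psi)=0\qquad\text{for all }\Psi\in X\tag{10}$$

has exactly one solution $w\in L^2(Q)^d$. At a stationary triple we put

$$\hat J''(u^*)(h,h)=((I-D\lambda^*)w,w)+\alpha|h|_U^2.\tag{11}$$

**Proposition 2.1.** Let $(y^*,u^*)$ be feasible with $y^*\in L^6(Q)^d$.

(i) If $(y^*,u^*,\Lambda^*)$ is stationary, every feasible pair $(y,u)$ satisfies

$$J(y,u)-J(y^*,u^*)=\tfrac12\big((I-D\lambda^*)(y-y^*),y-y^*\big)+\tfrac\alpha2|u-u^*|_U^2.\tag{12}$$

(ii) If $Bh\in L^6(\Sigma)^d$, there is a smooth curve of feasible pairs $(y_\tau,u^*+\tau h)$ in $L^6(Q)^d\times U$ through $(y^*,u^*)$. At a stationary triple, (11) is the second derivative of $J$ along this curve.

(iii) If such $h$ are dense in $U$ and $(y^*,u^*)$ solves (P), then it is part of a stationary triple.

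*Proof.* For (i), expand $J+\langle e,\Lambda^*\rangle$ by (8). The linear terms vanish by (9).

By (8) and (2), the map $(w,\tau)\mapsto e(y^*+w,u^*+\tau h)$ is a continuous polynomial from $L^6(Q)^d\times\mathbb R$ to $(X^0_{6/5})^*$. Its derivative in $w$ at zero is an isomorphism by Lemma 1.1. The implicit function theorem gives the curve, and its tangent $w$ solves (10). Inserting the curve in (12) proves (ii).

For (iii), define $\Lambda^*\in X$ by the second equation in (9). By (10), the derivative of $J$ along the curve is $(\alpha u^*+B^*\sigma\Lambda^*,h)_U$. It vanishes for a dense set of $h$. $\Box$

Two control spaces will receive special attention. Let $\Gamma_c\subset\Gamma$ be nonempty and open, and let
$$G=\Big\{h\in L^2(\Gamma)^d:\ h=0\text{ outside }\Gamma_c,\ \int_\Gamma h\cdot n=0\Big\}.$$
The orthogonal projection $\Pi$ onto $G$ differs from multiplication by $1_{\Gamma_c}$ by a rank-one term, and it is bounded on $L^6(\Gamma)^d$. In both examples $B$ is the injection.

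**Example 2.2.** $U^0=L^2(0,T;G)$, with $B^*=\Pi$. These controls have no regularity in time or space and lie outside the setting of [HK].

**Example 2.3.** $U^1=\{u\in H^1(\Sigma)^d\cap U^0:\ u(0)\cdot n=0\}$, with the $H^1(\Sigma)$ inner product. This corresponds to [GM] and [HK, Example 2.2]. It embeds in $L^6(\Sigma)^d$ with a constant independent of $T\ge1$.

Both norms are given by integrals in time. We write $\|u\|_U$ for the supremum over $k$ of their restrictions to $I_k\cap(0,T)$.

## 3 Derivatives

For $\Lambda\in X$, let $s(\Lambda)$ be the maximum over $\overline Q$ of the largest eigenvalue of $D\lambda$, and put $A_\Lambda=I-D\lambda$. The function $s$ is convex, and Lipschitz continuous by (3). Because $D\lambda$ has trace zero,

$$s(\Lambda)\le\theta\quad\Longrightarrow\quad(1-\theta)I\le A_\Lambda\le(1+(d-1)\theta)I.\tag{13}$$

If $s(\Lambda)<1$, the Lagrangian $L(y,u,\Lambda)=J(y,u)+\langle e(y,u),\Lambda\rangle$ is strictly convex in $(y,u)$. Its minimizer is

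$$y_\Lambda=A_\Lambda^{-1}(z-S\Lambda)\in L^6(Q)^d,\qquad u_\Lambda=-\alpha^{-1}B^*\sigma\Lambda.$$

The dual functional $\check J(\Lambda)=L(y_\Lambda,u_\Lambda,\Lambda)$ is concave on $\{s<1\}$, with $\check J(0)=0$, and

$$L(y,u,\Lambda)=\check J(\Lambda)+\tfrac12\big(A_\Lambda(y-y_\Lambda),y-y_\Lambda\big)+\tfrac\alpha2|u-u_\Lambda|_U^2.\tag{14}$$

We introduce

$$H_\Lambda(\Phi,\Psi)=(A_\Lambda^{-1}S_{y_\Lambda}\Phi,S_{y_\Lambda}\Psi)+\alpha^{-1}(B^*\sigma\Phi,B^*\sigma\Psi)_U,$$

$$m_\Lambda(\Phi)=\langle e(y_\Lambda,u_\Lambda),\Phi\rangle-\tfrac12H_\Lambda(\Phi,\Phi).$$

**Proposition 3.1.** The functional $\check J$ is smooth on $\{s<1\}\subset X$, with $\check J'(\Lambda)=e(y_\Lambda,u_\Lambda)$ and $\check J''(\Lambda)=-H_\Lambda$. Its critical points are the adjoint states of the stationary triples that satisfy (S). If $\Lambda$ and $\Lambda+\Phi$ lie in $\{s<1\}$, then

$$A_{\Lambda+\Phi}(y_{\Lambda+\Phi}-y_\Lambda)=-S_{y_\Lambda}\Phi.\tag{15}$$

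If in addition $\kappa^{-1}A_\Lambda\le A_{\Lambda+\Phi}\le\kappa A_\Lambda$ on $Q$ for some $\kappa\ge1$, then

$$\kappa^{-1}m_\Lambda(\kappa\Phi)\le\check J(\Lambda+\Phi)-\check J(\Lambda)\le\kappa\,m_\Lambda(\Phi/\kappa).\tag{16}$$

*Proof.* Smoothness follows from the formulas for $y=y_\Lambda$ and $u=u_\Lambda$, and from (3). By (8) and (14),

$$\begin{aligned}L(y+w,u+h,\Lambda+\Phi)={}&\check J(\Lambda)+\langle e(y,u),\Phi\rangle+(w,S_y\Phi)+(Bh,\sigma\Phi)\\&+\tfrac12(A_{\Lambda+\Phi}w,w)+\tfrac\alpha2|h|_U^2.\end{aligned}$$

Minimizing over $(w,h)$ gives (15) and the exact formula

$$\check J(\Lambda+\Phi)-\check J(\Lambda)=\langle e(y,u),\Phi\rangle-\tfrac12(A_{\Lambda+\Phi}^{-1}S_y\Phi,S_y\Phi)-\tfrac1{2\alpha}|B^*\sigma\Phi|_U^2.$$

The right side differs from $m_\Lambda(\Phi)$ only in the matrix weight. This identifies the derivatives and proves (16). The last two equations of (9) say that $(y^*,u^*)=(y_{\Lambda^*},u_{\Lambda^*})$, and the first then reads $\check J'(\Lambda^*)=0$. $\Box$

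Inequality (16) involves no estimate for a differential equation. It is the source of the parameter-independent rate. Quadratic convergence requires the inverse of $H_\Lambda$ in stronger norms, and we bound it in terms of the constant $C_0$ in

$$(O)\qquad|\Phi|_{X_2(0,T)}\le C_0\big(|S_y\Phi|_2+|B^*\sigma\Phi|_U\big)\qquad\text{for all }\Phi\in X_2^0.$$

By Lemma 1.1, (O) holds for every $y\in L^6(Q)^d$ with a constant depending on $T$ and $|y|_6$. The boundary term makes it possible to remove the dependence on $T$.

**Lemma 3.2.** Let $U\in\{U^0,U^1\}$ and $M>0$. There are $\delta_0,C_0>0$, independent of $T$, with the following property. If $\|y-\bar y\|_6\le\delta_0$ for some $\bar y$ with $|\bar y|_\infty\le M$, then (O) holds and

$$\|\Phi\|\le C_0\big(\|S_y\Phi\|_6+\|B^*\sigma\Phi\|_U\big)\qquad\text{for all }\Phi\in X.\tag{17}$$

*Proof.* Choose fields $g_j\in C_c^\infty((0,2)\times\Gamma_c)^d$ with zero flux at each time which are dense in $L^2(0,2;G)$. Let $q\in\{2,6\}$. We claim that for some $\ell\in\mathbb N$,

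$$|\Phi|_{X_q(0,1)}\le\tfrac14|\Phi|_{X_q(0,2)}+\ell\Big(|S_y\Phi|_{q,(0,2)}+\sum_{j\le\ell}|(\sigma\Phi,g_j)|\Big)\tag{18}$$

whenever $\Phi\in X_q(0,2)$, $|\bar y|_\infty\le M$ and $|y-\bar y|_{6,(0,2)}\le1/\ell$.

Otherwise there are counterexamples $(y_\ell,\Phi_\ell)$ with $|\Phi_\ell|_{X_q(0,2)}=1$. For these, the bracket in (18) tends to zero and $|\Phi_\ell|_{X_q(0,1)}>\frac14$. Along a subsequence, $\Phi_\ell\rightharpoonup\Phi$ in $X_q(0,2)$ and $y_\ell\rightharpoonup y$ in $L^6$, with $|y|_\infty\le M$. By (F2), $\varphi_\ell$ and $\nabla\varphi_\ell$ converge strongly in $L^q$. Hence $S_y\Phi=0$ and $\Pi\sigma\Phi=0$.

Enlarge $\Omega$ to a smooth domain $\Omega'$ by pushing a small piece of $\Gamma_c$ outwards. Every solenoidal field in $H_0^1(\Omega')^d$ has its trace on $\Gamma$ in $G$. Green's formula and $\Pi\sigma\Phi=0$ therefore show that the zero extension of $\varphi$ solves the equation in (F3), with $a$ the zero extension of $y$. Thus $\varphi=0$. Now (4) gives $|\Phi_\ell|_{X_q(0,1)}\to0$, a contradiction.

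Take $\ell$ valid for both values of $q$, and put $\delta_0=1/(2\ell)$. Apply (18) on each interval $(k,k+2)$ to $\Phi\in X_q^0$. For $x_k=|\Phi|_{X_q(I_k)}$ it reads
$$x_k\le\tfrac14(x_k+x_{k+1})+b_k,$$
where $b_k$ is the last term of (18). So the $\ell^2$ and $\ell^\infty$ norms of $(x_k)$ are at most twice those of $(b_k)$.

The restriction of $g_j(\cdot-k)$ to $\Sigma$ belongs to $U$, and
$$(\sigma\Phi,g_j(\cdot-k))=(B^*\sigma\Phi,g_j(\cdot-k))_U.$$
The right side is bounded by a constant times the $U$-norm of $B^*\sigma\Phi$ on $(k,k+2)\cap(0,T)$. The cases $q=2$ and $q=6$ give (O) and (17). $\Box$

**Proposition 3.3.** Let $U\in\{U^0,U^1\}$, $s(\Lambda)\le\theta<1$ and $\|y_\Lambda\|_6\le M$. Suppose (O) holds for $y_\Lambda$ with constant $C_0$. Then $H_\Lambda:X\to(X^0_{6/5})^*$ is an isomorphism, and

$$\|\Phi\|\le C(\alpha,\theta,M,C_0)\,\|H_\Lambda\Phi\|_*\qquad\text{for all }\Phi\in X.$$

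*Proof.* We drop the index $\Lambda$. The operator $H$ is bounded, by (1) and because $BB^*$ is bounded on $L^6(\Sigma)^d$. Let $\Phi\in X$, $F=H\Phi$ and $\|F\|_*\le1$. Put
$$w=A^{-1}S_y\Phi,\qquad h=\alpha^{-1}B^*\sigma\Phi,\qquad\tilde w=w-Nh.$$
All three belong to $L^6$. By (5),

$$(\tilde w,S_y\Psi)+(h,Z\psi)=\langle F,\Psi\rangle\qquad\text{for all }\Psi\in X^0_{6/5}.\tag{19}$$

*Step 1: $L^2$ bounds on each $I_k$.* Let $\rho(t)=e^{-\eta|t-k|}$ with $0<\eta\le\frac16$. Since $S_y(\rho\Phi)=\rho S_y\Phi-\rho'\varphi$, we have

$$H(\rho\Phi,\rho\Phi)-H(\Phi,\rho^2\Phi)=(A^{-1}\rho'\varphi,\rho'\varphi)+\alpha^{-1}(b,b-\rho a)_U,$$

where $a=B^*\sigma\Phi$ and $b=B^*(\rho\sigma\Phi)$. In $U^0$ we have $b=\rho a$. In $U^1$, every $v\in U$ satisfies

$$(b-\rho a,v)_U=(a,\rho v)_U-(\rho a,v)_U=\int_\Sigma\rho'\,(a_t\cdot v-a\cdot v_t).$$

In both cases $|b-\rho a|_U\le3\eta|\rho a|_U$, and hence $|\rho a|_U\le2|b|_U$.

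By (O) and (13), $H(\Psi,\Psi)\ge c|\Psi|^2_{X_2(0,T)}$. The difference above is therefore at most $C\eta H(\rho\Phi,\rho\Phi)$. Fix $\eta$ with $C\eta\le\frac12$. Then

$$H(\rho\Phi,\rho\Phi)\le2\langle F,\rho^2\Phi\rangle\le C\sum_j\rho(j)|\rho\Phi|_{X_2(I_j)}\le C|\rho\Phi|_{X_2(0,T)}.$$

It follows that $|\rho\Phi|_{X_2(0,T)}+|\rho h|_U\le C$. As $k$ is arbitrary,

$$\|\varphi\|_2+\|w\|_2+\|\tilde w\|_2+\|h\|_2\le C.\tag{20}$$

For $U=U^1$, the embedding into $L^6(\Sigma)^d$ also gives $\|h\|_6\le C$.

*Step 2: the state.* Let $f$ be supported in $(I_k\cap(0,T))\times\Omega$ with $|f|_{6/5}=1$. By Lemma 1.1, $\Psi_0=S_y^{-1}f$ vanishes for $t>k+1$, and its $X_{6/5}$ norm on $(k-1,k+1)\cap(0,T)$ is at most $C$. Test (19) with $\Psi=\zeta\Psi_0$, where $\zeta(t)=\min\{1,(t-k+1)_+\}$. This yields

$$(\tilde w,f)=(\tilde w,\zeta'\psi_0)-(h,Z\psi)+\langle F,\Psi\rangle.$$

By (F2), (7) and (20) we obtain $\|\tilde w\|_6\le C\|\tilde w\|_r+\varepsilon\|h\|_6+C_\varepsilon$. Interpolation and (20) absorb the first term, so for every $\varepsilon>0$

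$$\|\tilde w\|_6\le\varepsilon\|h\|_6+C_\varepsilon.\tag{21}$$

Since $S_y\Phi=A(\tilde w+Nh)$, estimates (4), (3), (20) and (21) give

$$\|\Phi\|\le C(\|h\|_6+1).\tag{22}$$

This proves the bound for $U^1$.

*Step 3: the control in $U^0$.* By (5),

$$\alpha h+\Pi N^*ANh=f_1:=\Pi(Z\varphi-N^*A\tilde w).$$

This equation holds at almost every time. Multiplication by $h(t)\in G$ gives $\alpha|h(t)|_{L^2(\Gamma)}\le|f_1(t)|_{L^2(\Gamma)}$. Ehrling's lemma for $N$ gives

$$\alpha|h(t)|_{L^6(\Gamma)}\le|f_1(t)|_{L^6(\Gamma)}+\tfrac\alpha2|h(t)|_{L^6(\Gamma)}+C|h(t)|_{L^2(\Gamma)}.$$

Consequently $\|h\|_6\le C(\|Z\varphi\|_6+\|\tilde w\|_6)$. By (6), (20), (21) and (22), the right side is at most $C\varepsilon\|h\|_6+C_\varepsilon$. Thus $\|h\|_6\le C$, and (22) proves the bound.

*Step 4: surjectivity.* Keep $A$ and $y$ fixed, and replace $\alpha^{-1}$ in $H$ by $\beta\in[0,\alpha^{-1}]$. For $\beta=0$ the operator is an isomorphism by Lemma 1.1. For each $\beta>0$ it is injective with closed range by Steps 1–3. The index is constant along a continuous family of semi-Fredholm operators, so $H$ is onto. $\Box$

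## 4 Second Order Sufficient Optimality and Newton's Method

Unless a restriction is stated, $U$ and $B$ are arbitrary as in Section 2.

**Theorem 4.1.** Let $(y^*,u^*,\Lambda^*)$ be stationary with $s^*=s(\Lambda^*)<1$. Then, with $w$ from (10),

$$\hat J''(u^*)(h,h)\ge(1-s^*)|w|_2^2+\alpha|h|_U^2\qquad\text{for all }h\in U.$$

Every feasible pair satisfies

$$J(y,u)\ge J(y^*,u^*)+\frac{1-s^*}2|y-y^*|_2^2+\frac\alpha2|u-u^*|_U^2.$$

In particular $(y^*,u^*)$ is the only solution of (P).

*Proof.* Insert (13) in (11) and (12). $\Box$

For fixed $T$ and $|y^*|_6,|z|_6\le M$, a sufficiently small residual in the sense of [HK] implies (S). Indeed, let $V$ be the solenoidal subspace of $H_0^1(\Omega)^d$. Lemma 1.1 bounds $\|\Lambda^*\|$. The energy estimate for the adjoint equation gives $|\lambda^*|_2\le C(M,T)|y^*-z|_{L^2(0,T;V^*)}$. By (3), $D\lambda^*$ is then uniformly small.

The next result asks only for smallness per unit time. Its second part is a condition on the data alone.

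**Theorem 4.2.** Let $U\in\{U^0,U^1\}$ and $|z|_\infty\le M$, and take $\delta_0$ from Lemma 3.2. There are $\delta=\delta(\Omega,\Gamma_c,\nu,M)>0$ and $\delta'=\delta'(\Omega,\Gamma_c,\nu,M,\alpha)>0$ with the following properties.

(a) Suppose $(y^*,u^*)$ solves (P), or is part of a stationary triple, and $\|y^*-z\|_6+\alpha\|u^*\|_U\le\delta$. Then it is part of a stationary triple with

$$s(\Lambda^*)\le\tfrac14,\qquad\|\Lambda^*\|\le\tfrac12,\qquad\|y^*-z\|_6\le\delta_0.\tag{23}$$

(b) If $\|e(z,0)\|_*\le\delta'$, a stationary triple satisfying (23) exists.

*Proof.* (a) Take $\delta\le\delta_0$. Proposition 2.1(iii) provides $\Lambda^*$. By (9) and (17) with $\bar y=z$, we have $\|\Lambda^*\|\le C_0\delta$. For small $\delta$, (23) follows from (3).

(b) Both $y_\Lambda$ and $Bu_\Lambda$ depend smoothly on $\Lambda$ with values in $L^6$. Hence $\check J'$ is a smooth map into $(X^0_{6/5})^*$. At $\Lambda=0$ we have $y_\Lambda=z$ and $\check J'(0)=e(z,0)$. By Lemma 3.2 and Proposition 3.3, $\|H_0^{-1}F\|\le C_1\|F\|_*$ with $C_1$ independent of $T$.

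For small $\|\Lambda\|$, (3) and (15) give
$$|A_\Lambda^{-1}-I|_\infty+\|y_\Lambda-z\|_6\le C\|\Lambda\|.$$
The boundary terms of $H_\Lambda$ and $H_0$ agree. Thus (1) yields $\|(H_\Lambda-H_0)\Phi\|_*\le C\|\Lambda\|\,\|\Phi\|$.

It follows that $\Lambda\mapsto\Lambda+H_0^{-1}\check J'(\Lambda)$ has Lipschitz constant $\frac12$ on a ball around zero whose radius is independent of $T$. For small $\delta'$ it has a fixed point with $\|\Lambda^*\|\le2C_1\delta'$. Proposition 3.1 gives the triple, and (23) holds after decreasing $\delta'$. $\Box$

Part (b) applies, by (8), whenever $(z,g,y_0)$ is close enough to a bounded solution of (NS) and its boundary and initial data. Closeness is measured in $\|\cdot\|_6$ and $L^6(\Omega)^d$. That solution may be nonstationary and unstable.

We turn to the method. Choose $0<\theta<1$ and $R>0$, and put

$$\mathcal C=\{\Lambda\in X:\ s(\Lambda)\le\theta,\ \|\Lambda\|\le R\},\qquad K=\frac{1+(d-1)\theta}{1-\theta}.$$

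This set is convex and weakly compact, and it contains $0$.

**Algorithm 4.3 (Dual Newton Method).**

1. Choose any $\Lambda^0\in\mathcal C$.
2. For $k=0,1,\dots$:
   - (i) Put $(y^k,u^k)=(y_{\Lambda^k},u_{\Lambda^k})$.
   - (ii) Let $\Phi^k$ maximize $m_{\Lambda^k}(\Phi)$ subject to $\Lambda^k+\Phi\in\mathcal C$, and let $m_k$ be the maximum.
   - (iii) If $\check J(\Lambda^k+\Phi^k)\ge\check J(\Lambda^k)+m_k/K$, put $\Lambda^{k+1}=\Lambda^k+\Phi^k$. Otherwise put $\Lambda^{k+1}=\Lambda^k+\Phi^k/K$.

The model is continuous, and strictly concave by Lemma 1.1, so $\Phi^k$ exists and is unique. When the constraint is inactive, step (ii) is the Newton equation
$$\check J''(\Lambda^k)\Phi^k=-\check J'(\Lambda^k).$$
The nonlinear state equation is never solved.

**Theorem 4.4.** Let $\Lambda^0\in\mathcal C$ and $E_k=\max_{\mathcal C}\check J-\check J(\Lambda^k)$.

(i) For all data, $E_{k+1}\le(1-K^{-2})E_k$ for every $k$.

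(ii) Suppose a stationary triple has $\Lambda^*\in\mathcal C$. Then $(y^*,u^*)$ is the unique solution of (P), and

$$(1-\theta)|y^k-y^*|_2^2+\alpha|u^k-u^*|_U^2\le2E_k\le2(1-K^{-2})^kE_0.\tag{24}$$

For $\Lambda^0=0$ one has $E_0=J(y^*,u^*)$. Moreover, full steps are eventually taken and $E_{k+1}=o(E_k)$.

(iii) Suppose in addition that $U\in\{U^0,U^1\}$, $s(\Lambda^*)<\theta$ and $\|\Lambda^*\|<R$. Then there are $\gamma,C>0$ such that, as soon as $E_k\le\gamma$, the constraint is inactive, the full step is taken, and

$$\|\Lambda^{k+1}-\Lambda^*\|\le\min\Big\{C\|\Lambda^k-\Lambda^*\|^2,\ \frac1{2C}\Big\},\qquad\|y^k-y^*\|_6\le C\|\Lambda^k-\Lambda^*\|.$$

The constants depend only on the geometry, $\nu,\alpha,\theta,R$, a bound for $\|z\|_6$, the constant in (O) for $y^*$, and lower bounds for $\theta-s(\Lambda^*)$ and $R-\|\Lambda^*\|$.

*Proof.* (i) By (13), inequality (16) holds with $\kappa=K$ for any two points of $\mathcal C$. Its left half, applied to $\Phi^k/K$, shows that the short step increases $\check J$ by at least $m_k/K$. Hence in either case

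$$E_{k+1}\le E_k-m_k/K.\tag{25}$$

Let $\bar\Lambda$ maximize $\check J$ on $\mathcal C$. The increment $(\bar\Lambda-\Lambda^k)/K$ is admissible in step (ii). The right half of (16) therefore gives $E_k\le Km_k$, which proves (i).

(ii) Uniqueness is Theorem 4.1. By feasibility, $L(y^*,u^*,\Lambda)=J(y^*,u^*)$ for every $\Lambda$. So (14) shows that $\max_{\mathcal C}\check J=\check J(\Lambda^*)=J(y^*,u^*)$ and

$$2E_k=\big(A_{\Lambda^k}(y^k-y^*),y^k-y^*\big)+\alpha|u^k-u^*|_U^2.$$

This proves (24) and the formula for $E_0$.

Fix $k$ and write
$$y=y^k,\quad u=u^k,\quad A=A_{\Lambda^k},\quad H=H_{\Lambda^k},\quad v=y^*-y,\quad\Xi=\Lambda^*-\Lambda^k.$$
Below, $o(1)$ denotes a quantity that tends to zero with $E_k$. Its modulus depends only on the geometry, $\nu,\alpha,\theta,R$, the bound for $\|z\|_6$ and the constant $C_0$ in (O) for $y^*$.

The norms $\|y_\Lambda\|_6$ are bounded on $\mathcal C$. Interpolation and (24) give $\|v\|_r=o(1)$. By (2),
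$$|(S_y-S_{y^*})\Phi|_2\le C\|v\|_r|\Phi|_{X_2(0,T)}.$$
So (O) holds for $y$ with constant $2C_0$ once $E_k$ is small.

Formula (15), with the two points exchanged, gives $S_{y^*}\Xi=-Av$. Also $B^*\sigma\Xi=-\alpha(u^*-u)$. Hence $|\Xi|_{X_2(0,T)}=o(1)$ by (O) and (24).

Comparing $\Phi^k$ with $\tau\Phi^k$, $0\le\tau\le1$, in step (ii) gives $\langle e(y,u),\Phi^k\rangle\ge H(\Phi^k,\Phi^k)$. Together with (25),

$$H(\Phi^k,\Phi^k)\le2m_k\le2KE_k.$$

Thus $|\Phi^k|_{X_2(0,T)}=o(1)$ as well. Since $\|\Xi\|,\|\Phi^k\|\le2R$, estimate (3) yields

$$\kappa:=1+\frac{|D\xi|_\infty+|D\varphi^k|_\infty}{1-\theta}=1+o(1).\tag{26}$$

Inequality (16) holds with this $\kappa$ for the increments $\Xi$ and $\Phi^k$. The first gives $E_k\le\kappa m_k$. The second gives

$$\check J(\Lambda^k+\Phi^k)-\check J(\Lambda^k)\ge m_k-\tfrac{\kappa-1}2H(\Phi^k,\Phi^k)\ge(2-\kappa)m_k.$$

As $K>1$, the full step is accepted for small $E_k$. Then $E_{k+1}\le2(1-\kappa^{-1})E_k$, which completes (ii).

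(iii) By (15), $A^{-1}S_y\Xi=-v+A^{-1}(D\xi)v$. Expand $e(y^*,u^*)=0$ around $(y,u)$ by (8). The result is

$$H(\Xi,\Psi)=\langle e(y,u),\Psi\rangle+\langle F,\Psi\rangle,$$

where

$$\langle F,\Psi\rangle=(A^{-1}(D\xi)v,S_y\Psi)-\tfrac12((D\psi)v,v).$$

For small $E_k$, Proposition 3.3 applies to $H$. So $\hat\Phi=\Xi-H^{-1}F$ belongs to $X$, solves the Newton equation, and maximizes the model on all of $X$. By (1) and (2),

$$\|\Lambda^k+\hat\Phi-\Lambda^*\|\le C\|F\|_*\le C\big(|D\xi|_\infty\|v\|_6+\|v\|_r^2\big).\tag{27}$$

The right side is $o(1)$ by (26), although $\|v\|_6$ is so far only known to be bounded. Since $\Lambda^*$ is interior to $\mathcal C$, so is $\Lambda^k+\hat\Phi$ for small $E_k$. Hence $\Phi^k=\hat\Phi$, and the left side of (27) equals $\|\Lambda^{k+1}-\Lambda^*\|$.

Finally, (15) and (1) give $\|v\|_6\le C\|\Xi\|$. With (3), the right side of (27) is thus at most $C\|\Xi\|^2$. Being $o(1)$, it is also at most $1/(2C)$ if $\gamma$ is small. $\Box$

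**Corollary 4.5.** Assume the hypothesis of Theorem 4.2(a) or (b). Run Algorithm 4.3 with $\theta=\frac12$, $R=1$ and $\Lambda^0=0$, and let $0<\varepsilon<\frac14$. Then $\|\Lambda^k-\Lambda^*\|+\|y^k-y^*\|_6\le\varepsilon$ for all

$$k\ge C+(d+1)^2\ln T+\log_2\log_2(1/\varepsilon),$$

where $C=C(\Omega,\Gamma_c,\nu,M,\alpha)$.

*Proof.* By (23) and Lemma 3.2, the constants of Theorem 4.4(iii) are independent of $T$. We have $E_0\le CT$. In case (a) this follows from $E_0=J(y^*,u^*)$. In case (b) concavity gives $E_0\le\langle e(z,0),\Lambda^*\rangle\le CT$.

Here $K=d+1$, so part (i) yields $E_k\le\gamma$ after at most $C+K^2\ln T$ steps. From then on part (iii) applies. $\Box$

**Remark 4.6.** The linear rate survives if a proper, convex, lower semicontinuous functional on $L^2(Q)^d\times U$ is added to $J$. Examples are a dissipation term and the indicator of convex control constraints.

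To see this, let $(y,u)$ minimize the modified Lagrangian at $\Lambda$, and put $b(w,h)=L(y+w,u+h,\Lambda)-\check J(\Lambda)$. In step (ii) take any maximizer of the concave, upper semicontinuous model

$$m_\Lambda(\Phi)=\langle e(y,u),\Phi\rangle+\inf_{w,h}\big\{b(w,h)+(w,S_y\Phi)+(Bh,\sigma\Phi)\big\}.$$

Convexity and minimality give $b\ge\frac12(A_\Lambda w,w)$. For $\Lambda,\Lambda+\Phi\in\mathcal C$ it follows that
$$K^{-1}b\le b-\tfrac12((D\varphi)w,w)\le Kb.$$
Taking infima gives (16) with $\kappa=K$, and hence Theorem 4.4(i). Estimate (24) follows as before if a feasible pair minimizes $L(\cdot,\cdot,\Lambda^*)$ for some $\Lambda^*\in\mathcal C$. No quadratic rate is claimed in this generality.

## 5 Range of the Strain Condition

We first show that (S) does not force the residual to be small.

**Example 5.1.** Let $(y^*,0)$ be feasible with $y^*\in L^6(Q)^d$. Take a solenoidal $\varphi\in C_c^\infty(Q)^d$ with $0<|D\varphi|_\infty<1$, and put
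$$\Lambda_j=(\sin(jt)\varphi,0),\qquad z_j=y^*+S_{y^*}\Lambda_j.$$
Since $\sigma\Lambda_j=0$, the triple $(y^*,0,\Lambda_j)$ is stationary for the target $z_j$ and every $\alpha>0$. It satisfies (S) uniformly in $j$. On the other hand, $z_j-y^*=-j\cos(jt)\varphi+O(1)$ in $L^2(Q)^d$. Hence $|y^*-z_j|_{L^2(0,T;V^*)}\to\infty$. $\Box$

Second, no constant larger than one can serve in (S) for all data.

**Proposition 5.2.** Let $\Omega$ be the unit disc, $\Gamma_c=\Gamma$, $T=4$ and $U\in\{U^0,U^1\}$. For every $\theta>1$ there are $\nu,\alpha>0$, smooth data, and a stationary triple with $s(\Lambda^*)\le\theta$ at which $\hat J''(u^*)$ has a negative direction. This triple is not locally optimal.

*Proof.* Let $y_0=g=y^*=e_1$, the first unit vector, and $u^*=0$. Choose a nonzero solenoidal $\lambda_0\in C_c^\infty(\mathbb R^2)^2$. After a translation, a rotation and multiplication by a constant,
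$$D\lambda_0\le\theta I\ \text{ everywhere},\qquad D\lambda_0(0)e_1\cdot e_1=\theta.$$
The point $x(t)=(t-2)e_1$ lies in $\Omega$ exactly for $1<t<3$. Take $\zeta\in C_c^\infty(1,3)$ with $0\le\zeta\le1$ and $\theta\int\zeta>2$. For small $\rho>0$ the field

$$\lambda^*(t,x)=\zeta(t)\,\rho\,\lambda_0\big((x-x(t))/\rho\big)$$

has compact support in $Q$. Put $\Lambda^*=(\lambda^*,0)$ and $z=e_1+S_{e_1}\Lambda^*$. For all $\nu,\alpha>0$ the triple is stationary, and $s(\Lambda^*)\le\theta$.

We now send a thin packet along $x(t)$. Fix $0\ne b\in C_c^\infty(-1,1)$ and let

$$W=(\partial_2\chi,-\partial_1\chi),\qquad\chi(x)=c_\varepsilon\,b\Big(\frac{x_1+2}\varepsilon\Big)b\Big(\frac{x_2}{\varepsilon^2}\Big),$$

where $c_\varepsilon$ normalizes $W$ in $L^2(\mathbb R^2)^2$. As $\varepsilon\to0$, the support of $W$ shrinks to $x(0)$ and its second component tends to zero in $L^2$. For $w^0(t,x)=W(x-te_1)$, dominated convergence in time gives

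$$((I-D\lambda^*)w^0,w^0)\longrightarrow2-\theta\int\zeta\,dt<0.$$

Fix $\varepsilon<1$ for which the left side is negative. The field $w^\nu(t,x)=(e^{\nu t\Delta}W)(x-te_1)$, with the heat semigroup on $\mathbb R^2$, is smooth and solenoidal. It vanishes on $\overline\Omega$ at $t=0$ and satisfies $w_t-\nu\Delta w+\partial_1w=0$. Thus $h=w^\nu|_\Sigma$ belongs to $U$, and $w^\nu$ solves (10).

Since $w^\nu\to w^0$ in $L^2(Q)^2$ as $\nu\to0$, the first term of (11) is negative for small $\nu$. Fix such a $\nu$, and then choose $\alpha$ so small that $\hat J''(0)(h,h)<0$. By Proposition 2.1(ii), $J$ decreases along a curve of feasible pairs issuing from $(y^*,0)$. $\Box$
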